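\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Billiards with Randomly Distributed Scatterers beyond the Random Wave Model: The Exact Band Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two articles (cond-mat/0207351 and cond-mat/0405062), St\"ockmann and Guhr solved a billiard with $L$ point scatterers, truncated to $N$ levels, by treating the wave function amplitudes as independent Gaussians. For strong coupling and $L/N\to c>1$ they found a lower band edge $x_-$. We determine how far this edge persists for the true Dirichlet eigenfunctions. We take any planar billiard with a $C^{1,1}$ wall at wavenumber $k\to\infty$, in the strong coupling limit, and an energy window of relative half width $1/g$, where $g\to\infty$ and $g\le k^{1/8}$. We prove that, with probability tending to one, the number of levels below a fixed $x\in(0,x_-)$ is $N\exp(-(I(x)+o(1))\sqrt g)$, rounded down. The exponent $I$ is given by a variational problem for standing paraxial beams. It is independent of the shape and does not vanish at the edge. The lowest level converges to the Gaussian edge if and only if $\limsup(\log N)/\sqrt g\le I(x_-)$, and we find its limit beyond this threshold as well.
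\end{abstract}

\section{Introduction}
\label{sec1}

Much of the statistical theory of quantum billiards rests on Berry's proposal to model eigenfunctions by Gaussian random waves~\cite{Berry}. This turns spectral problems into random matrix problems, whose spectra end at sharp edges. Disordered media, in contrast, have band tails. These come from rare local arrangements of the impurities~\cite{Lif}, see Ref.~\cite{LMW} for a review of rigorous results. Independent amplitudes carry no information on locality, so the band edge is a sensitive test of the random wave model.

St\"ockmann~\cite{St} and Guhr and St\"ockmann~\cite{GS} applied the model to $N$ levels of a billiard perturbed by $L$ point scatterers. For $L>N$ and strong coupling they obtained the Marchenko--Pastur density~\cite{MP}, which is separated from zero by a gap. Ref.~\cite{GS} describes the lower edge by Airy functions and interprets the states beyond it as a band tail. With Gaussian amplitudes, however, the probability of a level at a fixed distance inside the gap is exponentially small in $N$~\cite{DS}. Ref.~\cite{St} lists the neglect of correlations between different eigenfunctions among the limitations of the approach. This raises the question of how many levels of a real billiard can be kept before the edge is lost, and of what appears in the gap.

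We answer it in the strong coupling limit, for Dirichlet billiards with a $C^{1,1}$ wall and for energy windows of relative half width $1/g$ with $1\ll g\le k^{1/8}$, where $k$ is the wavenumber. Nothing is assumed about the classical dynamics. The fraction of levels in the gap is exponentially small in $\sqrt g$ only, and we compute the exponent by matching upper and lower bounds. The edge of Refs.~\cite{St,GS} is correct down to $g=(\log N/I(x_-))^2$, and is wrong for any smaller multiple of $\log^2N$. The states which destroy it are built from standing beams of length $g/k$ and width $\sqrt g/k$ along which the scatterers are depleted.

To our knowledge, neither the exponent nor the threshold constant has been obtained before. The Bai--Yin theorem~\cite{BY} on the edge has been extended to vectors with dependent entries whose quadratic forms concentrate~\cite{CT}, recently up to local laws and Tracy--Widom statistics~\cite{MM,CL}. Bounded moments of the marginals yield a gap for large $L/N$~\cite{KM,Oli}. Neither hypothesis is available here, because the window contains wave packets much smaller than the billiard. Matrix Chernoff bounds~\cite{Tropp} require $L$ of order $N\log N$. The closest physical precedent is due to Shytov et al.~\cite{Shy}. Using the heuristic method of the optimal fluctuation, they found elongated fluctuations of the same proportions below the gap edge of a clean superconductor. Mathematically, the closest results concern matrices with independent entries: the logarithmic threshold for outliers of random graphs~\cite{ADK}, and large deviations caused by localized structures~\cite{AB,CDG}. We share with these works the separation of a vector into a structured and a spread part.

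The plan is the following. Section~\ref{sec2} contains the model and the results. In Section~\ref{sec3} we derive large deviation bounds for general sums of random rank one matrices. They are evaluated for a periodic cell in Section~\ref{sec4}, and the billiard is assembled from such cells in Section~\ref{sec5}. We conclude in Section~\ref{sec6}.

\section{The Model and its Band Tail}
\label{sec2}

The model is defined in Section~\ref{sec2.1}. The exponent is introduced in Section~\ref{sec2.2}, where the two results are stated.

\subsection{Definition of the Model}
\label{sec2.1}

Let $\Omega$ be a bounded planar domain with $C^{1,1}$ boundary, for instance a stadium or a disc. We measure lengths in units of the inverse wavenumber, so that the billiard is $\Omega_k=k\Omega$. Of the Dirichlet Laplacian $H_0=-\Delta$ on $\Omega_k$ we keep the $N$ levels with $|E-1|\le1/g$. The real span of their eigenfunctions is called the window space. The scatterers $r_1,\dots,r_L$ are independent and uniform in $\Omega_k$. Throughout, the limit is
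\begin{equation}\label{limit}
k\to\infty,\qquad g\to\infty,\qquad g\le k^{1/8},\qquad L/N\to c\in(1,\infty).
\end{equation}
Weyl's law with Courant's remainder $O(k\log k)$ gives $N\sim|\Omega_k|/(2\pi g)$.

We study the quadratic form
\begin{equation}\label{V}
V(f)=\frac{|\Omega_k|}{N}\sum_{l=1}^Lf(r_l)^2
\end{equation}
on the window space. It is a multiple of the potential $4\pi\lambda\sum_l\delta(r-r_l)$. On the same scale $H_0-1$ has norm $O(1/\lambda)$, so $V$ is the strong coupling limit of the truncated Hamiltonian. We write $n(x)$ for the number of its eigenvalues not exceeding $x$, and $\xmin$ for the lowest one. Our $x$ is the variable $z/N$ of Ref.~\cite{GS}, and the edge found there is
\[
x_-=(\sqrt c-1)^2 .
\]
The Gaussian amplitudes of Ref.~\cite{GS} are complex, but real ones give the same edge.

\subsection{The Tail Exponent and the Lowest Level}
\label{sec2.2}

Let $\cB$ be the space of complex $u\in L^2(\mathbb R^2)$ whose Fourier transform is supported in the parabolic strip $\Pi=\{\xi:|2\xi_1+\xi_2^2|\le1\}$. Such a function is the envelope of the standing beam
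\begin{equation}\label{beam}
f_u(r)=\sqrt2\,g^{-3/4}\,\mathrm{Re}\left[e^{ir_1}u(r_1/g,\,r_2/\sqrt g)\right],
\end{equation}
where $r_1,r_2$ from now on denote the coordinates of $r$. We put
\[
\varphi(t)=e^{-t}-1+t,\qquad
\Phi(t)=\int_0^{2\pi}\varphi(2t\cos^2\vartheta)\frac{\rmd\vartheta}{2\pi},\qquad
\gamma_u(\beta)=\int_{\mathbb R^2}\Phi(\beta|u|^2),
\]
and define, for $0<\alpha<1$,
\begin{equation}\label{J}
J(\alpha)=\inf_{u\in\cB,\ \|u\|_2=1}\ \sup_{\beta\ge0}\,\left[\alpha\beta-\gamma_u(\beta)\right].
\end{equation}
This will turn out to be the least entropy cost of reducing the density of scatterers seen by a beam by the fraction $\alpha$. For $\alpha>c^{-1/2}$ such a depletion creates a level at
\[
X(\alpha)=(1-\alpha)(c-1/\alpha),
\]
the familiar position of the outlier of a spiked Wishart matrix~\cite{BS}. As $\alpha$ runs from $c^{-1/2}$ to $1$, $X(\alpha)$ decreases from $x_-$ to $0$. The tail exponent is defined by
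\begin{equation}\label{I}
I(X(\alpha))=\frac{c}{2\pi}J(\alpha),\qquad c^{-1/2}\le\alpha<1 .
\end{equation}
We show in Appendix~\ref{app} that $I$ is finite, continuous and strictly decreasing on $(0,x_-]$, and that
\begin{equation}\label{Iedge}
I(x_-)\ge\frac1{6\pi S}\ge\frac{\sqrt3\,\pi}{4},\qquad
\lim_{c\to\infty}I(x_-)=\frac1{6\pi S},\qquad
S=\sup_{0\ne u\in\cB}\frac{\|u\|_4^4}{\|u\|_2^4}.
\end{equation}

\medskip\noindent
{\bf Result A.} {\em Fix $0<x<x_-$ and $\delta>0$. In the limit (\ref{limit}), with probability tending to one,}
\begin{equation}\label{A}
\left\lfloor Ne^{-(I(x)+\delta)\sqrt g}\right\rfloor\ \le\ n(x)\ \le\ Ne^{-(I(x)-\delta)\sqrt g}.
\end{equation}

\noindent
{\bf Result B.} {\em Assume (\ref{limit}) and $(\log N)/\sqrt g\to a\in[0,\infty]$. If $a\le I(x_-)$, then $\xmin\to x_-$ in probability. Otherwise $\xmin$ converges in probability to the solution $x<x_-$ of $I(x)=a$, or to $0$ if there is no solution.}

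\medskip
By (\ref{Iedge}), the Gaussian edge is correct for every $c>1$ when $0.55\log^2N\le g\le k^{1/8}$. For $1\ll g\ll\log^2N$ the lowest level tends to zero, however large $c$ is.

\section{Large Deviations for Sums of Rank One Matrices}
\label{sec3}

We bound the typical edge in Section~\ref{sec3.1}. The probability of a level in the gap is estimated from above in Section~\ref{sec3.2} and from below in Section~\ref{sec3.3}.

In this section $\nu$ is a measure of finite mass $|\nu|$ and bounded support on a finite--dimensional real Euclidean space. The points $w_l$ form a Poisson process of intensity $c\nu$, and $V=\sum_lw_lw_l^T$. We write $V(f)=f^TVf$ and
\[
[f]=\left(\int(w\cdot f)^4\,\rmd\nu(w)\right)^{1/4}.
\]
All objects depend on a suppressed parameter tending to infinity, and $C$ denotes constants independent of it. Nothing changes if $c$ is replaced by $c+o(1)$.

We use two standard facts. Give the points independent uniform arrival times $t_l\in[0,c]$. For bounded predictable $\xi_t(w)\ge0$, the compensated sum $Z(\xi)=\sum_l\xi_{t_l}(w_l)-\iint\xi\,\rmd\nu\,\rmd t$ satisfies
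\begin{equation}\label{mart}
\E\exp\left(-Z(\xi)-\iint\varphi(\xi)\,\rmd\nu\,\rmd t\right)=1 .
\end{equation}
Next, suppose that adding a point $w$ changes a square integrable functional $F$ by $D_wF\ge0$, and that always $c\int(D_wF)^2\rmd\nu\le v$. Then~\cite{Wu}
\begin{equation}\label{conc}
\Prob(F\le\E F-t)\le e^{-t^2/2v},\qquad t>0 .
\end{equation}
This follows from (\ref{mart}), from $\varphi(t)\le t^2/2$, and from the Clark--Ocone formula $F-\E F=Z(\xi)$, in which $\xi_t(w)$ is the conditional mean of $D_wF$ given the past.

\subsection{The Typical Edge via a Variational Principle}
\label{sec3.1}

Let $A$ be a symmetric matrix and $m>0$. We assume that
\begin{equation}\label{iso}
\int ww^T\rmd\nu=1,\qquad [f]^4\le\epsilon|f|^4\ \text{ for all }f,\qquad ww^T\le mA\ \text{ on }\mathrm{supp}\,\nu,
\end{equation}
and that $\kappa=(\epsilon\log(3+|\nu|))^{1/3}<1$. To bound $\xmin(A+V)$ we add the points one at a time, as in Ref.~\cite{SV}. We follow a smoothed edge in which the points still to come are represented by their mean field. This is in the spirit of Lehner's formula~\cite{Leh} and of free interpolation~\cite{BBH}. Kathuria~\cite{Kat} uses a potential of this kind, with a semicircular field, in discrepancy theory.

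We may assume that $\nu$ has finite support not containing $0$. Indeed, on each piece of a fine partition of the support, Carath\'eodory's theorem provides an atomic measure with the same moments up to order four. This preserves (\ref{iso}) and changes $\E\xmin$ arbitrarily little.

Put $K=1/\kappa$ and $\theta=\kappa/\log(3+|\nu|)$, so that $\epsilon K/\theta=\kappa$. Consider probability measures $\pi$ on pairs $(v,f)$ with $v\in\mathrm{supp}\,\nu$ and $|f|^2\le K$. We write the marginal of $v$ as $b\,\nu$ and impose
\begin{equation}\label{constraint}
b(w)=\int(w\cdot f)^2\,\rmd\pi\qquad\text{for all }w\in\mathrm{supp}\,\nu .
\end{equation}
This implies $\int|f|^2\rmd\pi=1$. For symmetric $H$ and $s\ge0$ we define
\begin{equation}\label{Lambda}
\Lambda_s(H)=\min_\pi\left\{\int\left(f^THf+(\sqrt s-v\cdot f)^2\right)\rmd\pi+\theta\int b\log b\,\rmd\nu\right\}.
\end{equation}
At the two ends we have
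\begin{equation}\label{ends}
\Lambda_0(H)\le\xmin(H)+\epsilon,\qquad \Lambda_c(A)\ge\frac c{1+m}-\kappa .
\end{equation}
For the first bound, let $f$ be a unit ground state of $H$, and note that $\int b\log b\,\rmd\nu\le\log\int b^2\rmd\nu\le0$. For the second, use $f^TAf\ge(v\cdot f)^2/m$ and $\int b\log b\,\rmd\nu\ge-\log|\nu|$.

The problem (\ref{Lambda}) is convex. The difference of the two sides of (\ref{constraint}) ranges over a neighbourhood of zero. To see this, take $b$ close to $|w|^2$ divided by the dimension, and $f$ uniform on a sphere of radius close to one. Hence there is a Lagrange multiplier $q(w)$. We put
\[
M=H+\int q\,ww^T\rmd\nu,\qquad E_v(f)=f^TMf+(\sqrt s-v\cdot f)^2,\qquad e_v=\min_{|f|^2\le K}E_v(f).
\]
An optimal $\pi$ minimizes $\int E_v(f)\,\rmd\pi+\int(\theta\log b-q)b\,\rmd\nu$ without the constraint (\ref{constraint}). Thus $f$ minimizes $E_v$ for $\pi$--almost all $(v,f)$, and
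\begin{equation}\label{gibbs}
\Lambda_s(H)=-\theta\log\int e^{(q(v)-e_v)/\theta}\rmd\nu(v),\qquad b(v)\propto e^{(q(v)-e_v)/\theta}.
\end{equation}
We introduce the effective strength of a point,
\[
\tau_w=\max\left\{0,\ \inf_y\left(y^TMy+(1-w\cdot y)^2\right)\right\}\in[0,1],\qquad \bar\tau=\int\tau_w\,b(w)\,\rmd\nu .
\]

First we add a point $w$. If $f$ minimizes $E_v$ and $|f+y|^2\le K$, the term of $E_v(f+y)$ linear in $y$ is non--negative. Hence $E_v(f+y)\ge e_v+\max\{0,y^TMy\}$. Replacing $M$ by $M+ww^T$ therefore raises $e_v$ by at least $\tau_w(w\cdot f)^2$. Weak duality with the same $q$, together with (\ref{gibbs}), gives
\begin{align*}
\Lambda_s(H+ww^T)-\Lambda_s(H)&\ge-\theta\log\int e^{-\tau_w(w\cdot f)^2/\theta}\rmd\pi\\
&\ge\tau_wb(w)-\frac1{2\theta}\int(w\cdot f)^4\rmd\pi .
\end{align*}
Since $\int|f|^4\rmd\pi\le K$, integration over $w$ yields
\begin{equation}\label{gain}
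\int\left(\Lambda_s(H+ww^T)-\Lambda_s(H)\right)\rmd\nu(w)\ge\bar\tau-\kappa .
\end{equation}

Next we increase $s$. For $s>0$, comparison with $-f$ shows that $v\cdot f\ge0$ at every minimizer. If $|f|^2<K$, then $f$ minimizes the quadratic function $E_v$ on the whole space. In that case $s-\sqrt s\,v\cdot f=e_v\le s\tau_v$. As $\pi(|f|^2=K)\le\kappa$, we obtain $\int v\cdot f\,\rmd\pi\ge\sqrt s\,(1-\bar\tau-\kappa)$. For $s=0$ the same holds if $\pi$ is chosen even in $f$. Using $\pi$ as a trial measure at $s'>s$, we find
\begin{equation}\label{loss}
\Lambda_{s'}(H)-\Lambda_s(H)\le(s'-s)(\bar\tau+\kappa)+(\sqrt{s'}-\sqrt s)^2 .
\end{equation}

The unknown $\bar\tau$ cancels between (\ref{gain}) and (\ref{loss}). Start from $H=A$ and lower $s$ from $c$ to $0$ in $R$ equal steps. In each step add $ww^T$ with probability $(c/R)\,\rmd\nu(w)$, and nothing otherwise. The mean of $\Lambda$ drops in total by at most $2c\kappa+O(R^{-1}\log R)$. For $R\to\infty$ the added points become the Poisson process, and (\ref{ends}) gives $\E\xmin(A+V)\ge c/(1+m)-C\kappa$. Finally, $0\le D_w\xmin\le(w\cdot f)^2$, where $f$ is the ground state, so (\ref{conc}) applies with $v=c\epsilon$. We arrive at
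\begin{equation}\label{typical}
\E\left(\frac c{1+m}-\xmin(A+V)\right)_+\le C\kappa ,
\end{equation}
where $C$ depends only on $c$.

\subsection{An Upper Bound on the Probability of a Tail State}
\label{sec3.2}

Now let $\omega\to\infty$ be a scale such that the following holds.
\begin{itemize}
\item[(H1)] $|w|\le1$ on $\mathrm{supp}\,\nu$, $\ 1-o(1)\le\int ww^T\rmd\nu\le1$, and $\log|\nu|=o(\omega)$.
\item[(H2)] $[f]^4\le C|f|^4/\omega$ for all $f$.
\item[(H3)] The unit ball is covered by $e^{o(\omega)}$ closed $[\,\cdot\,]$--balls of radius $o(\omega^{-1/4})$.
\end{itemize}
We define
\[
\Gamma(f)=\frac1\omega\int\varphi\left(\omega(w\cdot f)^2\right)\rmd\nu,\qquad
j_B(\alpha)=\inf_{|f|=1}\ \max_{0\le\beta\le B}\left[\alpha\beta-\Gamma(\sqrt\beta f)\right].
\]
From $0\le\varphi'(t)\le t$ and H\"older's inequality,
\begin{equation}\label{lip}
|\Gamma(f)-\Gamma(f')|\le2\omega\,[f-f']\,\max([f],[f'])^3 .
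\end{equation}
We fix $B>0$, $\alpha\in(c^{-1/2},1)$ and $x=X(\alpha)-3s$ with $s>0$. With $m=1/(c\alpha-1)$ and $\tau=1/(1+m)$ we have
\[
\tau c-1/m=X(\alpha),\qquad \tau m=1/(c\alpha).
\]

Let $\cK$ be the intersection of the unit ball with one of the balls in (H3). It is convex. Let $f_0$ be its shortest vector. There is a positive $\eta\to0$ with $[f-f_0]^4\le\eta^2/\omega$ on $\cK$. The set
\[
T=\{w:(w\cdot f_0)^2>\eta/\omega\}
\]
has $\nu(T)\le\omega/\eta$. By the Cauchy--Schwarz inequality $\int_T(w\cdot(f-f_0))^2\rmd\nu\le\sqrt\eta$, while $\int_{T^c}(w\cdot f_0)^4\rmd\nu\le\eta/\omega$. Hence, for $f\in\cK$,
\begin{equation}\label{tube}
\int_T(w\cdot f)^2\rmd\nu=\int_T(w\cdot f_0)^2\rmd\nu+o(1),\qquad
\int_{T^c}(w\cdot f)^4\rmd\nu=o(1/\omega).
\end{equation}
Here and below the errors are uniform in $\cK$. We split $V=V^{\rm in}+V^{\rm out}$ into the independent contributions of $T$ and $T^c$.

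We begin with the points in $T$. Let $Q_t(f)$ be $|f|^2/m$ plus the contribution to $V^{\rm in}(f)$ of the points arriving before time $t$. Let $f_t$ minimize $Q_t$ on $\cK$, and let $h=f_c$. By convexity, $Q_t(f)\ge Q_t(f_t)+|f-f_t|^2/m$ on $\cK$. Since $|w|\le1$, a new point raises the minimum by at least $\tau(w\cdot f_t)^2$. Let $Z$ be the compensated sum for the integrand $(w\cdot f_t)^21_T(w)$. With (\ref{tube}) we get, for all $f\in\cK$,
\begin{equation}\label{inside}
V^{\rm in}(f)\ge\frac{|f_0|^2-|f|^2+|f-h|^2}m+\tau Z+\tau c\int_T(w\cdot f)^2\rmd\nu-o(1).
\end{equation}

The term $|f-h|^2/m$ is used to control the remaining points. We condition on the points in $T$, which fixes $h$, and consider
\[
F=\min_{f\in\cK}\left(V^{\rm out}(f)+\frac{|f-h|^2}m-\tau c\int_{T^c}(w\cdot f)^2\rmd\nu\right).
\]
We claim that $\E F\ge-o(1)$. Fix $0<\delta<1$ and a unit vector $e$ with $h\in\mathbb Re$. By (H2) the set $\{|w\cdot e|>\delta\}$ has measure $o(1)$. Let $\tilde\nu$ be the measure $(1_{T^c}+\delta1_T)\nu$ with this set removed. Then $\tilde\Sigma=\int ww^T\rmd\tilde\nu$ eventually lies between $\delta/2$ and $1$. On the support of $\tilde\nu$ and on the unit ball, respectively, the matrix $A=(1-(1-\delta)ee^T)/m$ satisfies
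\[
w^TA^{-1}w\le m(1+\delta),\qquad f^TAf\le(|f-h|^2+\delta)/m .
\]
Let $V'$ come from an independent process of intensity $c\delta1_T\nu$. We apply (\ref{typical}) to the vectors $\tilde\Sigma^{-1/2}w$ and the matrix $\tilde\Sigma^{-1/2}A\tilde\Sigma^{-1/2}$. Here $\epsilon=C/(\delta^2\omega)$, so $\kappa\to0$ by (H1). This gives
\[
A+V^{\rm out}+V'\ge\frac{c}{1+m(1+\delta)}\,\tilde\Sigma-\rho,\qquad\rho\ge0,\quad\E\rho\to0 .
\]
Evaluate this at the minimizer $f$ of $F$. It is independent of $V'$, so $\E V'(f)\le c\delta$. We obtain $\E F\ge-C\delta-o(1)$ with $C$ independent of $\delta$, which proves the claim.

Moreover, $0\le D_wF\le(w\cdot f)^2$ at the minimizer. By (\ref{tube}), inequality (\ref{conc}) holds with $v=o(1/\omega)$. Thus $\Prob(F\le-s)$ is eventually smaller than $e^{-C\omega}$ for every $C$.

Adding (\ref{inside}) to the definition of $F$, we see that every unit vector in $\cK$ satisfies
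\[
V(f)\ge X(\alpha)+|f_0|^2/m+\tau Z+F-o(1).
\]
If $V(f)\le x$ and $F>-s$, this forces $Z\le-c\alpha|f_0|^2-s$. By (\ref{mart}) and (\ref{lip}), for bounded $\beta'\ge0$ the latter event has probability at most
\[
\exp\left(-\omega\left\{\beta's+c\alpha\beta'|f_0|^2-c\,\Gamma(\sqrt{\beta'}f_0)\right\}+o(\omega)\right).
\]
Let $\beta\in[0,B]$ attain the maximum in the definition of $j_B$ for $f_0/|f_0|$, and take $\beta'=\min(\beta/|f_0|^2,\,cB/s)$. In the first case the curly bracket is at least $cj_B(\alpha)$. In the second case, which includes $f_0=0$, concavity in $\beta'$ shows that it is at least $cB\ge cj_B(\alpha)$. Summing over the $e^{o(\omega)}$ sets $\cK$, we find under (H1)--(H3)
\begin{equation}\label{upper}
\Prob(\xmin\le x)\le\exp\left(-c\,\omega\,j_B(\alpha)+o(\omega)\right)\qquad\text{for }x<X(\alpha).
\end{equation}

\subsection{A Lower Bound by Depletion}
\label{sec3.3}

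Here we assume (H2) and
\begin{itemize}
\item[(H4)] $\int ww^T\rmd\nu=1$, and on $\mathrm{supp}\,\nu$ we have $|w|=1$ and, uniformly, $[w]^4=o(1/\omega)$.
\end{itemize}
Let $f$ be unit vectors for which $\Gamma(\sqrt\beta f)$ converges for all $\beta\ge0$ to a differentiable function $\gamma(\beta)$. By convexity the derivatives converge as well. We fix $\beta$ such that $\alpha=\gamma'(\beta)\in(c^{-1/2},1)$, and replace the intensity by $c\sigma\nu$, where
\[
\sigma(w)=\exp\left(-\beta\omega(w\cdot f)^2\right).
\]
The entropy of the depleted process relative to the original one is
\begin{equation}\label{entropy}
c\int(\sigma\log\sigma-\sigma+1)\,\rmd\nu=c\,\omega\left(\alpha\beta-\gamma(\beta)+o(1)\right).
\end{equation}
The matrix $\Sigma=\int\sigma\,ww^T\rmd\nu$ satisfies $f^T\Sigma f\to1-\alpha$. Passing to a subsequence, its lowest eigenvalue tends to some $1-\alpha'$ with $\alpha\le\alpha'\le1$. Let $e$ be the unit eigenvector. On the support of $\nu$, on the other hand,
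\begin{equation}\label{blind}
0\le w^T(1-\Sigma)w\le\beta\omega[f]^2[w]^2=o(1).
\end{equation}

For the depleted process and $z>\sqrt{2c}$ we put $G=(V+z)^{-1}$ and $\bar G=\E G$. The Mecke formula~\cite{LP} and the resolvent identity give
\[
1=z\bar G+c\int\E\,\frac{ww^TG}{1+w^TGw}\,\sigma\,\rmd\nu .
\]
The Poincar\'e inequality $\mathrm{Var}\,F\le c\,\E\int(D_wF)^2\sigma\,\rmd\nu$~\cite{LP} shows that $\mathrm{Var}(y^TGy)\le c\,\E[Gy]^4=O(1/\omega)$ for every unit vector $y$. By the Cauchy--Schwarz inequality, replacing the denominator by its mean causes an error $O(\omega^{-1/2})$ in operator norm. Hence
\[
\bar G=\left(z+c\int\frac{\sigma\,ww^T}{1+w^T\bar Gw}\,\rmd\nu\right)^{-1}+o(1).
\]
Let $m=m(z)>0$ solve $1/m=z+c/(1+m)$, and put $G_*=(z+c\Sigma/(1+m))^{-1}$. Since $0\le G_*-m\le C(1-\Sigma)$, equation (\ref{blind}) gives $w^TG_*w=m+o(1)$. It follows that $\|\bar G-G_*\|\le cz^{-2}\|\bar G-G_*\|+o(1)$. Therefore $\bar G-G_*\to0$ and, in probability,
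\[
e^TGe\to\frac{m(1+m)}{1-(c\alpha'-1)m}.
\]

The spectral measure of $V$ in the state $e$ thus converges weakly, in probability, to the measure with this Stieltjes transform. The function $m(z)$ continues analytically to $z>-x_-$, and the transform has a pole at $z=-X(\alpha')$. So the support of the limit reaches down to $X(\alpha')\le X(\alpha)$. For $x>X(\alpha)$ the event $\xmin\le x$ has therefore probability $1-o(1)$ in the depleted process.

If an event has probability $p$ for the original process and $p'$ for the depleted one, then $p'\log(1/p)$ is at most the relative entropy plus $\log2$. With (\ref{entropy}) we obtain for the original process
\begin{equation}\label{lower}
\Prob(\xmin\le x)\ge\exp\left(-c\,\omega\,(\alpha\beta-\gamma(\beta))-o(\omega)\right)\qquad\text{for }x>X(\alpha).
\end{equation}
For $\sigma=1$ the same calculation gives the transform $m(z)$, which has a branch point at $-x_-$. Hence also
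\begin{equation}\label{band}
\Prob(\xmin\le x)\to1\qquad\text{for }x>x_- .
\end{equation}

\section{A Single Cell}
\label{sec4}

We verify the hypotheses for a periodic cell in Section~\ref{sec4.1} and identify the limit of $j_B$ in Section~\ref{sec4.2}. A cell at the wall is treated in Section~\ref{sec4.3}.

\subsection{Fourth Moments}
\label{sec4.1}

The cell is a square torus of side $\ell=g^4$. Its space consists of the real functions with frequencies $p\in(2\pi/\ell)\mathbb Z^2$ in the annulus
\begin{equation}\label{annulus}
\left||p|^2-1\right|\le g^{-1}\pm g^{-2},
\end{equation}
and $|f|$ is the $L^2$ norm. Either sign is allowed. The dimension is $D=\varrho\ell^2$, where $\varrho\sim1/(2\pi g)$. We define $w(r)$ by $w(r)\cdot f=f(r)/\sqrt\varrho$ and let $\nu$ be the image of $\varrho\,\rmd r$. Then $|w|=1$ and $\int ww^T\rmd\nu=1$. With
\[
\omega=\varrho\,g^{3/2}\sim\sqrt g/2\pi
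\]
hypothesis (H1) holds, and
\begin{equation}\label{Gamma}
\omega[f]^4=g^{3/2}\|f\|_4^4,\qquad\Gamma(f)=g^{-3/2}\int\varphi(g^{3/2}f^2)\,\rmd r .
\end{equation}

We use the classical argument of Fefferman and C\'ordoba~\cite{FC}. Divide the directions modulo $\pi$ into $\lceil\sqrt g\,\rceil$ equal intervals, and write $f=\sum_if_i$ accordingly. Let $|i-j|$ be the cyclic distance. The frequencies of $f_i$ lie in two opposite rectangles with sides $C/g$ and $C/\sqrt g$. Translates of rectangles with indices $i$ and $j$ have at most $C\ell^2g^{-3/2}/(1+|i-j|)$ lattice points in common. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{bilinear}
g^{3/2}\|f_if_j\|_2^2\le C\,\frac{|f_i|^2|f_j|^2}{1+|i-j|}.
\end{equation}
Within one quadrant, the sums of two rectangles have bounded overlap. Treating the quadrants separately, one obtains
\begin{equation}\label{quartic}
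g^{3/2}\|f\|_4^4\le C\sum_{i,j}\frac{|f_i|^2|f_j|^2}{1+|i-j|}\le C|f|^3\max_i|f_i| ,
\end{equation}
where the last step is the Cauchy--Schwarz inequality in $j$. This proves (H2). It also proves (H4), because every piece of $w(r)$ has squared norm $O(g^{-1/2})$.

For (H3) we introduce the norm $\|f\|_*=g^{3/4}\max_i\|f_i\|_\infty$. For $0<\mu<1$,
\begin{equation}\label{refined}
|f|\le2\ \text{ and }\ \|f\|_*\le\mu^5\qquad\text{imply}\qquad g^{3/2}\|f\|_4^4\le C\mu .
\end{equation}
Indeed, (\ref{quartic}) covers the sum of the pieces with $|f_i|\le\mu$. There are at most $4\mu^{-2}$ other pieces, and each has $g^{3/8}\|f_i\|_4\le2\mu^{5/2}$.

The dual Sudakov inequality~\cite{PT} states that, for any norm, the Euclidean unit ball is covered by $\exp(C(\E\|\psi\|_*)^2/t^2)$ balls of radius $t$ centred in it. Here $\psi$ is a standard Gaussian vector. Each $g^{3/4}\psi_i(r)$ has bounded variance. By Bernstein's inequality its supremum is at most twice its maximum on a grid of $O(\ell^2)$ points. Hence $\E\|\psi\|_*\le C\sqrt{\log g}$. The choice $t=\mu^5$, $\mu=1/\log g$ gives (H3) with $\exp(C\log^{11}g)$ balls.

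\subsection{The Paraxial Limit}
\label{sec4.2}

The passage from the circle to a parabola, with two antipodal pieces interfering, is known from the study of extremals for the Stein--Tomas inequality~\cite{CS,FLS}. We need it for the functional $\Gamma$.

Formula (\ref{Gamma}) defines $\Gamma$ for functions on the plane as well. Since $0\le\varphi',\Phi'\le1$, both $\Gamma(\sqrt\beta f)$ and $\gamma_u(\beta)$ are Lipschitz on bounded subsets of $L^2$, uniformly in $g$ and in $\beta\le B$. If $\|u\|_2$ and $\|\partial_1u\|_2$ stay bounded, the beam (\ref{beam}) satisfies
\begin{equation}\label{average}
\Gamma(\sqrt\beta f_u)=\gamma_u(\beta)+o(1).
\end{equation}
To see this, replace $u$ by its averages over intervals of length $2\pi/g$ in the first variable. This changes $u$ by $O(1/g)$ in $L^2$ and makes (\ref{average}) exact.

Every unit $u\in\cB$ is an $L^2$ limit of functions whose Fourier transform is smooth and compactly supported in the interior of $\Pi$. For $p=(1+\xi_1/g,\,\xi_2/\sqrt g)$ we have
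\begin{equation}\label{parabola}
g(|p|^2-1)=2\xi_1+\xi_2^2+\xi_1^2/g .
\end{equation}
The beam of such a function therefore has its frequencies in (\ref{annulus}) for large $g$. It decays rapidly on the scale $g\ll\ell$, so periodization changes it by $o(1)$. A diagonal argument yields, for every unit $u\in\cB$, unit vectors $f$ in the cell with
\begin{equation}\label{recovery}
\Gamma(\sqrt\beta f)\to\gamma_u(\beta)\qquad\text{for all }\beta .
\end{equation}

Conversely, let $f$ be any sequence of unit vectors in the cell, and fix $B$ and $\mu$. We discard the pieces with $|f_i|\le\mu$. By (\ref{lip}) and (\ref{quartic}) this changes $\Gamma(\sqrt\beta f)$ by $O(\mu^{1/4})$ for $\beta\le B$. At most $\mu^{-2}$ indices remain. Along a subsequence they fall into groups of bounded diameter whose mutual distances diverge. Let $f^{(a)}$ be the sum over group $a$. The second derivative of $\varphi(t^2)$ lies between $0$ and $6t^2$, so
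\[
\left|\varphi((t+t')^2)-\varphi(t^2)-\varphi(t'^2)\right|\le C|tt'|(t^2+t'^2).
\]
With (\ref{bilinear}) and (\ref{quartic}) it follows that $\Gamma$ is additive over the groups, up to $o(1)$.

We now move each $f^{(a)}$ to the plane by restricting it to a fundamental square. If the squared modulus of the resulting Fourier transform is averaged over the position of the square, the cross terms between different frequencies vanish. For some position, therefore, the Fourier mass at distance more than $g^{-2}$ from the frequencies of $f^{(a)}$ is $O(g^2/\ell)$. We remove this mass.

After a rotation, what remains is a beam (\ref{beam}) with an envelope $u^{(a)}$ of norm at most $|f^{(a)}|$. By (\ref{parabola}) its Fourier support is bounded and lies in $|2\xi_1+\xi_2^2|\le1+o(1)$. Equation (\ref{average}) applies. A dilation $(\xi_1,\xi_2)\mapsto(t^2\xi_1,t\xi_2)$ with $t\to1$ puts $u^{(a)}$ into $\cB$ and changes its norm and its function $\gamma$ by $o(1)$.

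Finally we translate the $u^{(a)}$ far apart and add them. The sum $u\in\cB$ has $\|u\|_2\le1+o(1)$ and $\gamma_u=\sum_a\gamma_{u^{(a)}}+o(1)$ on $[0,B]$. As $\Phi$ is increasing, there is then a unit $u\in\cB$ with $\gamma_u(\beta)\ge\Gamma(\sqrt\beta f)-O(\mu^{1/4})-o(1)$ for all $\beta\le B$. Letting $\mu\to0$, we find
\[
\liminf j_B(\alpha)\ge J_B(\alpha),
\]
where $J_B$ is defined by (\ref{J}) with $\beta$ restricted to $[0,B]$. This restriction is harmless, since
\begin{equation}\label{JB}
J_B(\alpha)\ge\min\{J(\alpha'),\,B(\alpha-\alpha')\}\qquad\text{for }\alpha'<\alpha .
\end{equation}
Indeed, the concave function $\alpha'\beta-\gamma_u(\beta)$ either has its maximum in $[0,B]$ or is non--negative at $B$.

We insert these bounds into (\ref{upper}) and let $B\to\infty$. In (\ref{lower}) we use (\ref{recovery}) with a nearly optimal $u$ and with $\gamma_u'(\beta)=\alpha$. Since $J$ is continuous, the two estimates match. For the periodic cell and $0<x<x_-$ we obtain
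\begin{equation}\label{cell}
\Prob(\xmin\le x)=\exp\left(-(I(x)+o(1))\sqrt g\right).
\end{equation}

\subsection{A Cell at the Wall}
\label{sec4.3}

For a wall cell we keep only the functions which are odd in $r_2$. The norm and the scatterers are restricted to the half $0<r_2<\ell/2$. The evaluation vectors now have
\[
|w(r)|^2=1-\chi(2r_2),\qquad\chi(t)=\frac1D\sum_pe^{ip_2t}.
\]
Every row or column of the lattice contains $O(\ell g^{-1/2})$ frequencies of the annulus. A row with $|p_2|\le1-g^{-1/2}$ contains only $O(\ell g^{-3/4})$, and the other rows carry a fraction $O(g^{-1/4})$ of all frequencies. Parseval's identity gives
\[
\int_0^\ell\chi^2\,\rmd t\le Cg^{1/4},\qquad\sup_{r_2}\int_0^\ell f^2\,\rmd r_1\le Cg^{-1/2}|f|^2 .
\]
The values of $r_2$ with $|\chi(2r_2)|>g^{-1/16}$ thus have measure $O(g^{3/8})$. They carry a fraction $O(g^{-1/8})$ of the squared norm of any $f$.

We discard the scatterers there and divide the remaining vectors by $(1+g^{-1/16})^{1/2}$. This only lowers $V$, and it restores (H1). Hypotheses (H2) and (H3) are inherited from the torus. The new $\Gamma$ is at most half of that on the torus, and the squared norm is exactly half. Hence the new $j_B$ is at least half of $j_{2B}$ for the torus. For the wall cell and $0<x<x_-$ we conclude
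\begin{equation}\label{wall}
\Prob(\xmin\le x)\le\exp\left(-\left(\tfrac12I(x)-o(1)\right)\sqrt g\right).
\end{equation}

\section{From the Cells to the Billiard}
\label{sec5}

After an estimate for the change of the window in Section~\ref{sec5.1}, we prove the two halves of Result~A in Sections~\ref{sec5.2} and~\ref{sec5.3}.

Adding scatterers can only decrease $n(x)$. With probability tending to one, the $L$ scatterers can be enclosed between Poisson processes with $L\pm L^{2/3}$ expected points. We may thus assume a Poisson process of density $(c+o(1))\varrho$. The prefactors $|\Omega_k|/N$ in the billiard and $1/\varrho$ in a cell agree up to a factor $1+o(1)$. We abbreviate
\[
Y=Ne^{-I(x)\sqrt g}.
\]

\subsection{Changing the Window}
\label{sec5.1}

Divide the billiard or the cell by a grid of about unit mesh, and call a grid square crowded if it holds more than $g$ scatterers. The density is $O(1/g)$. Hence a cell contains a crowded square with probability at most $e^{-g}$, and the crowded squares of the billiard hold on average at most $Ne^{-g}$ scatterers. In the absence of crowded squares, Sobolev's inequality and elliptic regularity give
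\begin{equation}\label{sobolev}
V(y)\le Cg^2\|y\|_{H^2}^2\le Cg^2\left(\|\Delta y\|_2^2+\|y\|_2^2\right)
\end{equation}
for all $y$ in the domain of the Laplacian. The constants do not depend on $k$, because $\Omega_k$ satisfies a uniform cone condition and the Dirichlet estimate $\|\nabla^2y\|_2\le C\|\Delta y\|_2$ is scale invariant.

Let $H$ and $H'$ be two of our Laplacians, or direct sums of them. Let $P$ be the spectral projection of $H$ onto $|E-1|\le d$, where $d\le1/g$. Let $Q$ be that of $H'$ onto $|E-1|>d+g^{-2}$. Suppose that a map $U$ satisfies $\|(H'U-UH)P\|\le\varepsilon$. As in Ref.~\cite{DK},
\[
(d+g^{-2})\|QUP\|\le\|(H'-1)QUP\|\le d\,\|QUP\|+\varepsilon ,
\]
so that $\|QUP\|\le g^2\varepsilon$. If $\varepsilon=o(g^{-3})$ and no square is crowded, (\ref{sobolev}) yields
\begin{equation}\label{leak}
\|QUf\|_2^2+V(QUf)=o(1)\,\|f\|_2^2
\end{equation}
uniformly on the range of $P$.

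\subsection{The Upper Bound on the Number of Tail States}
\label{sec5.2}

We take a smooth partition $\sum_j\chi_j^2=1$ with bounded overlap, with supports of diameter at most $\ell/10$, and with first and second derivatives $O(1/\ell)$. There are $O(k^2)$ supports inside $\Omega_k$ and $O(k)$ which meet the wall. For the former, $U_jf=\chi_jf$ is regarded as a function on a periodic cell.

Near each of the latter the wall is, in suitable coordinates, a graph $r_2=\zeta(r_1)$ with $|\zeta''|\le C/k$ and $|\zeta'|\le C\ell/k\le C/\ell$. Here we have used $g\le k^{1/8}$. The shear $r_2\mapsto r_2-\zeta(r_1)$ straightens the wall and preserves area. We let $U_jf$ be the straightened function $\chi_jf$, continued oddly to a wall cell. It belongs to $H^2$, since $f$ vanishes on the wall.

The map $U=(U_j)$ is an isometry. In the window space $\|f\|_{H^2}\le C\|f\|_2$, so $U$ intertwines the Laplacians up to $\varepsilon=O(1/\ell)=O(g^{-4})$. We give the cells the upper sign in (\ref{annulus}), and write $F_j$ for the projection of $U_jf$ onto the cell space.

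The scatterers in the support of $\chi_j$ are completed by independent ones to a Poisson process on the cell. Fix $x<x'<x_-$. We call a cell bad if it has a crowded square or a level at most $x'$. We have $V(f)=\sum_jV(\chi_jf)$. If $F_j=0$ for all bad cells, then (\ref{leak}), applied to the scatterers of the other cells, shows that $V(f)\ge(x'-o(1))\|f\|_2^2$. By the minimax principle, $n(x)$ is at most $D$ times the number of bad cells.

Now we use (\ref{cell}) and (\ref{wall}), together with $k^2=O(gN)$ and $D=O(g^7)$. Letting $x'$ decrease to $x$ gives
\[
\E\,n(x)\le\left(Y+\sqrt Y\right)e^{o(\sqrt g)}.
\]
The second term comes from the wall. If $Y\ge e^{-\delta\sqrt g}$, then $\sqrt Y\le Ye^{\delta\sqrt g/2}$, and Markov's inequality gives $n(x)\le Ye^{\delta\sqrt g}$ with probability tending to one. Otherwise $\E\,n(x)\to0$. In both cases the upper bound in (\ref{A}) follows.

\subsection{Construction of the Tail States}
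\label{sec5.3}

We place at least $k^2/(C\ell^2)$ disjoint squares of side $\ell$ inside $\Omega_k$. Each is regarded, with its scatterers, as a periodic cell with the lower sign in (\ref{annulus}). Let $0\le\chi_j\le1$ be a smooth cutoff supported inside square $j$. We choose it equal to one except within $g^{7/2}$ of the sides, with first and second derivatives $O(g^{-7/2})$.

Fix $0<x'<x$. We call cell $j$ successful if its space contains a unit vector $F_j$ with
\[
V(F_j)\le x',\qquad\|\chi_jF_j\|_2^2\ge1-g^{-1/4}.
\]
For any unit vector $F$, the average of $\int(1-\chi_j^2)F^2$ over all translations of $F$ on the torus is $O(g^{-1/2})$. The Poisson process is translation invariant. Hence the probability of success is at least half the probability of a level at most $x'$. Different cells are independent.

We delete the scatterers in the crowded squares for the moment. The functions $\chi_jF_j$ of the successful cells have disjoint supports, so $V(f)\le(x'+o(1))\|f\|_2^2$ on their span. The map $(F_j)\mapsto\sum_j\chi_jF_j$ intertwines the Laplacians up to $\varepsilon=O(g^{-7/2})$. By (\ref{leak}), projection onto the window space of the billiard preserves the dimension of the span and, up to $o(1)$, the bound on $V$. Restoring a scatterer is a perturbation of rank one. Therefore
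\begin{equation}\label{count}
n(x)\ge\#\{\text{successful cells}\}-\#\{\text{deleted scatterers}\}.
\end{equation}

By (\ref{cell}), for $x'$ close to $x$ the first term is binomial with mean at least $Ye^{-\delta\sqrt g/2}$. The second has mean at most $Ne^{-g}=o(Ye^{-\delta\sqrt g})$. If $Ye^{-\delta\sqrt g}\ge1$, the binomial mean diverges. The inequalities of Chebyshev and Markov then give $n(x)\ge Ye^{-\delta\sqrt g}$ with probability tending to one. Otherwise the lower bound in (\ref{A}) is zero. This completes the proof of Result~A.

For $x>x'>x_-$ we use (\ref{band}) in place of (\ref{cell}), and (\ref{count}) shows that $\xmin\le x$ with probability tending to one. For $0<x<x_-$, Result~A gives $n(x)=0$ if $I(x)>a$ and $n(x)\ge1$ if $I(x)<a$, again with probability tending to one. Since $I$ is continuous and strictly decreasing, Result~B follows.

\section{Summary and Conclusion}
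\label{sec6}

Refs.~\cite{St,GS} obtained the lower band edge of a billiard with strong random scatterers from Gaussian amplitudes. We have studied this edge for the true eigenfunctions, in the limit (\ref{limit}). It holds for every $C^{1,1}$ shape, regular or chaotic, precisely as long as $\limsup(\log N)/\sqrt g\le I(x_-)$. By (\ref{Iedge}), this constant stays bounded as the number of scatterers per level grows.

The tail differs from the Gaussian one in two respects. Its scale is $\sqrt g$, the number of scatterers in a beam, rather than $N$. Moreover, its exponent stays positive at the edge. The reason is that a beam has to be depleted by the finite fraction $c^{-1/2}$ before a level leaves the band.

Our results concern the number and the position of the tail levels. We have not proved that the corresponding eigenfunctions are localized or that their levels are uncorrelated, as a mobility edge in the sense of Ref.~\cite{GS} would require. The states of Section~\ref{sec5.3}, which arise independently in disjoint cells, are natural candidates for such behaviour.

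\appendix

\section{Properties of the Tail Exponent}
\label{app}

The function $\Phi'$ increases from $0$ to $1$. Hence $\gamma_u$ is convex and continuously differentiable, and for unit $u$ its derivative increases from $0$ to $1$. The function $J_u(\alpha)=\sup_\beta[\alpha\beta-\gamma_u(\beta)]$ is thus finite and convex on $[0,1)$, with $J_u(0)=0$. It follows that $J$ is finite and upper semicontinuous, and that $J(\alpha)/\alpha$ is non--decreasing.

By Plancherel's theorem and the Cauchy--Schwarz inequality, $(2\pi)^2S$ is at most the largest area of $\Pi\cap(\xi-\Pi)$. With $t=-\xi_1-\xi_2^2/4$ this area is
\[
\int\left(1-|s^2-t|\right)_+\rmd s=\frac43\left((t+1)_+^{3/2}-2t_+^{3/2}+(t-1)_+^{3/2}\right)\le\frac8{3\sqrt3},
\]
the maximum being at $t=1/3$. Furthermore, $\Phi(t)\le3t^2/4$, with asymptotic equality for $t\to0$. Hence $J_u(\alpha)\ge\alpha^2/(3\|u\|_4^4)$, with asymptotic equality for $\alpha\to0$. We obtain
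\[
J(\alpha)\ge\frac{\alpha^2}{3S},\qquad\lim_{\alpha\to0}\frac{J(\alpha)}{\alpha^2}=\frac1{3S}.
\]
This proves (\ref{Iedge}). It also shows that $J$ is positive, hence strictly increasing. Being upper semicontinuous and increasing, it is continuous from the right.

For continuity from the left, let $\alpha_n$ increase to $\alpha<1$. Choose unit $u_n\in\cB$ with $J_{u_n}(\alpha_n)\to J(\alpha-)$, and define $\beta_n$ by $\gamma_{u_n}'(\beta_n)=\alpha$. If $\beta_n$ has a bounded subsequence, the inequality $J(\alpha)\le J_{u_n}(\alpha_n)+\beta_n(\alpha-\alpha_n)$ settles the matter.

Otherwise we write $u_n=v_n+z_n$, where $v_n$ is the restriction of $u_n$ to $\{|u_n|>\beta_n^{-1/4}\}$. Since $\Phi'(\sqrt{\beta_n})\|v_n\|_2^2\le\alpha$, we have $\|v_n\|_2^2\le\alpha+o(1)$. Let $P$ be the orthogonal projection onto $\cB$. We claim that $\|Pz_n\|_4\to0$.

Cut $\Pi$ into the pieces $i\le\xi_2<i+1$. A piece meets a reflected translate of another in an area $O(1/(1+|i-j|))$, and the sums of two pieces have bounded overlap. So (\ref{quartic}) and (\ref{refined}) hold in $\cB$, without the powers of $g$. The pieces of $Pz_n$ are convolutions $K_i*z_n$, where each $|K_i|$ arises from $|K_0|\in L^2$ by an area preserving shear. For every $R$,
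\[
\sup_i\|K_i*z_n\|_\infty\le\beta_n^{-1/4}\|K_0\|_{L^1(|y|\le R)}+\|K_0\|_{L^2(|y|>R)} .
\]
The left hand side therefore tends to zero, and (\ref{refined}) proves the claim.

As in (\ref{lip}), it follows that $\gamma_{Pv_n}-\gamma_{u_n}\to0$ locally uniformly. Fix $t\in(\alpha,1)$ and $\alpha''\in(\alpha,\alpha/t)$. For large $n$ we have $\|Pv_n\|_2^2\le t$, so there is a unit function in $\cB$ whose squared modulus is at least $|Pv_n|^2/t$. Using it as a trial function gives
\[
J_B(\alpha'')\le J_{u_n}(t\alpha'')+o(1)\le J(\alpha-)+o(1)
\]
for every $B$. By (\ref{JB}), with $B\to\infty$, we conclude that $J(\alpha)\le J(\alpha-)$. Thus $J$ and $I$ are continuous.

\end{document}
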